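# Asymptotic Optimality of Automatically Sharpened Periodograms Above a Critical Dependence Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smoothed and sharpened periodograms can be tuned by minimizing a risk estimator that treats the periodogram ordinates as independent exponential variables. This correspondence determines how far that rule remains optimal for actual time series. We consider regular, compactly supported kernels, and zero-mean stationary series with a finite fourth moment and a nonconstant spectrum. In two settings, the integrated squared error of the selected estimate, divided by the smallest error available in hindsight, tends to one in probability. The first setting contains every linear process with independent, identically distributed innovations and a square-integrable spectrum, however rough or unbounded. The second consists of all functions of such innovations that are near-epoch dependent in $L_4$ with exponent $\rho>4/9$, or $\rho>2/5$ if no sharpening is used. These values are critical. Below them, every estimator misses the best tuning by a power of the sample size for some bounded series, with probability bounded away from zero along a subsequence.**

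***Index Terms*—Bandwidth selection, data sharpening, long memory, near-epoch dependence, nonlinear time series, spectral density estimation, unbiased risk estimation.**

## I. Introduction

This correspondence concerns the automatic tuning of nonparametric spectrum estimates. Yao and Lee [19] carried data sharpening [3] over to the periodogram. Following [12], they chose the bandwidth and the amount of sharpening by minimizing an estimate of the $L_2$ risk. They proved that this estimate is unbiased when the periodogram ordinates are independent exponential variables, and cautioned that this model is only approximate. The practical question is whether the minimizer does as well as the best tuning when the data form a real time series.

Frequency domain cross-validation goes back to [1] and [10]; see [9] for recent work. Robinson [14] proved that it recovers the optimal bandwidth under smoothness conditions. Efromovich [7] obtained sharp minimax adaptation over smoothness classes. Comte [4] proved risk bounds, up to constant factors, for penalized estimators of Gaussian spectra, including some with long memory. For nonlinear series there are limit theorems for spectral estimates [16] and for sums of squared sample autocovariances [18], with deterministic tuning and short-range dependence. The kind of result we seek is Stone's theorem [17], which states that cross-validation is asymptotically optimal for every bounded probability density. We know of no counterpart for the spectrum of a non-Gaussian series.

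We prove three results. The first two assume a finite fourth moment and a nonconstant spectrum. First, the rule of [19] is asymptotically optimal for every linear process with independent, identically distributed (i.i.d.) innovations and a square-integrable spectrum. This remains true when a filter with transfer function in $L_4$ is driven by a short-memory nonlinear input. Second, the rule is asymptotically optimal for every series whose near-epoch dependence exponent exceeds $q/(2q+1)$, where $q$ is the order of the smoother. This value is below $1/2$, so some nonlinear series with long memory are included. Third, the value $q/(2q+1)$ cannot be lowered for this rule or for any other estimator. Thus, apart from the boundary exponent, the exponential model yields an optimal rule on every one of these dependence classes for which an optimal rule exists.

The reduction of optimality to a uniform approximation of the criterion is classical [13], [17]. The new step is to control the errors of the sample autocovariances over all relevant ranges of lags at once, using only four moments. We do this by decoupling and then applying the maximal ergodic theorem along the lag axis.

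Section II fixes notation, and Section III describes the estimators and the selection rule. Section IV gives their form in the lag domain. The results are stated in Section V and illustrated in Section VI. Section VII concludes, and the Appendix contains all proofs.

## II. Background

Let $X_1,\dots,X_n$ be observations from a real, zero-mean, strictly stationary series with autocovariances $\gamma_k$. We drop the usual factor $1/2\pi$ and write its spectral density as $f(\omega)=\sum_k\gamma_ke^{-ik\omega}$. The symbol $\|\cdot\|$ denotes the $\ell_2$ norm of a sequence or the $L_2(d\omega/2\pi)$ norm of a function, and $\|\cdot\|_4$ is the $L_4(d\omega/2\pi)$ norm. For a random variable, $|Y|_s=(E|Y|^s)^{1/s}$. Put

$$V=\|f\|^2=\sum_k\gamma_k^2 .$$

Let $\mathbb Z_n$ be the integers modulo $n$, represented in $(-n/2,n/2]$. The periodogram is

$$I_j=\frac1n\Big|\sum_{t=1}^nX_te^{-i\omega_jt}\Big|^2,\qquad \omega_j=\frac{2\pi j}{n},\quad j\in\mathbb Z_n .$$

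The working model of [12] and [19] is

$$I_j=f(\omega_j)\,e_j, \tag{1}$$

with independent standard exponential variables $e_j$ at the nonnegative frequencies. Here (1) only motivates the selection rule. It is never assumed to hold.

For a kernel $K$ and a bandwidth $h\in[4\pi/n,\pi]$, the periodic smoother $W$ is given by

$$(WI)_j=\sum_{l\in\mathbb Z_n}W_lI_{j-l},\qquad W_l=\frac{K(\omega_l/h)}{\sum_{i\in\mathbb Z_n}K(\omega_i/h)} .$$

We assume throughout the following condition, which the Epanechnikov kernel used in [19] satisfies:

A1) $K$ is even, nonnegative and Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and is positive on $[-1/2,1/2]$. Its derivative has bounded variation.

## III. Sharpened Periodograms and the Selection Rule

The sharpened periodogram of [19] is $(1+\alpha)I-\alpha WI$, where $0\le\alpha\le1$. Smoothing it gives an estimate $\tilde f$ with residual $I-\tilde f=(1-W)(1-\alpha W)I$. We allow any fixed number $p\ge0$ of sharpening steps, and define $\tilde f$ by

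$$I-\tilde f=(1-W)\prod_{i=1}^p(1-\alpha_iW)\,I. \tag{2}$$

The tuning parameter is $\theta=(h,\alpha_1,\dots,\alpha_p)\in\Theta=[4\pi/n,\pi]\times[0,1]^p$. We call

$$q=2p+2$$

the *order* of the family. The ordinary smoothed periodogram has $q=2$, and the estimator of [19] has $q=4$.

Let $H(\theta)$ be the common diagonal entry of the matrix that maps $I$ to $\tilde f$. Model (1) leads to the risk estimator

$$\hat R(\theta)=\frac1n\sum_{j\in\mathbb Z_n}(I_j-\tilde f_j)^2+\{2H(\theta)-1\}\hat V,\qquad \hat V=\frac1{2n}\sum_{j\in\mathbb Z_n}I_j^2. \tag{3}$$

For $p=1$ this is the criterion of [19] averaged over the whole circle, which alters only the weights of the frequencies $0$ and $\pi$. The rule selects a minimizer $\hat\theta$ of (3) over a deterministic, closed, nonempty search set $\Theta_n\subseteq\Theta$. This may be any grid, or $\Theta$ itself.

A function in $L_2$ has no point values, so we extend $\tilde f$ to all frequencies by trigonometric interpolation, as in (5) below. The loss and the risk are

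$$L(\theta)=\|\tilde f-f\|^2,\qquad R(\theta)=EL(\theta).$$

We say that the rule is *asymptotically optimal* for a series if, for every sequence of search sets,

$$\frac{L(\hat\theta)}{\inf_{\Theta_n}L}\to1\quad\text{and}\quad\frac{R(\hat\theta)}{\inf_{\Theta_n}R}\to1\qquad\text{in probability.} \tag{4}$$

## IV. Implementation Issues

Both computation and analysis are easiest in the lag domain. Let $t\oplus k$ denote $t+k$ reduced to $\{1,\dots,n\}$ modulo $n$.

1) Compute the circular autocovariances $\hat\gamma_k=n^{-1}\sum_{t=1}^nX_tX_{t\oplus k}$ for $k\in\mathbb Z_n$. Then $\hat V=\|\hat\gamma\|^2/2$.
2) For each $\theta$, compute $\kappa_k=\sum_lW_l\cos k\omega_l$ and the lag window $w_k=1-(1-\kappa_k)\prod_i(1-\alpha_i\kappa_k)$.
3) Evaluate the estimate and the criterion from

$$\tilde f(\omega)=\sum_{k\in\mathbb Z_n}w_k\hat\gamma_ke^{-ik\omega},\qquad \hat R(\theta)=\sum_{k\in\mathbb Z_n}(1-w_k)^2\hat\gamma_k^2+\frac{2\hat V}{n}\sum_{k\in\mathbb Z_n}w_k-\hat V. \tag{5}$$

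We call $m=2\pi/h\in[2,n/2]$ the *scale* of the window. The proofs use the windows only through the following properties.

*Lemma 1:* Under A1), there are constants $c,C>0$ such that the following hold on $\mathbb Z_n$.

a) The window $w$ is even, $w_0=1$, $|w_k|\le C\min(1,m^2/k^2)$, and $|w_{k+1}-w_k|\le C/m$.

b) We have $1-w_k\ge c\min(1,|k|/m)^q$. If every $\alpha_i=1$, then also $1-w_k\le C\min(1,|k|/m)^q$.

c) Let $0<\delta<1$ and $M\ge2$. The windows of scale at most $M$ can be divided into at most $C_\delta(\log M)^{p+1}$ cells such that $|w_k-w'_k|\le\delta(1-w_k)$ for all $k$ whenever $w$ and $w'$ share a cell.

## V. Theoretical Properties

Dependence is measured by near-epoch dependence [5]. Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. random elements of any measurable space. We write $Y\in\mathrm{NED}(\rho)$ if $Y_t=G((\varepsilon_{t-j})_{j\in\mathbb Z})$ for a measurable $G$, $EY_0=0$, $EY_0^4<\infty$, and

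$$\big|Y_0-E(Y_0\mid\varepsilon_{-\ell},\dots,\varepsilon_\ell)\big|_4=O(\ell^{-\rho}).$$

Our assumptions on the series are as follows:

A2) $X_t=\sum_{j\in\mathbb Z}a_jY_{t-j}$, where $Y\in\mathrm{NED}(\rho)$ for some $\rho>1/2$, and $A(\omega)=\sum_ja_je^{-ij\omega}$ satisfies $\|A\|_4<\infty$;

A3) the spectrum is not constant, that is, $\gamma_k\ne0$ for some $k\neq0$.

Set $w_k=0$ outside $(-n/2,n/2]$, and define

$$R_0(\theta)=\sum_k(1-w_k)^2\gamma_k^2+\frac Vn\sum_kw_k^2 .$$

*Theorem 1:* Under A1), A2) and A3), $f$ is square integrable and the rule is asymptotically optimal. Moreover,

$$\sup_{\theta\in\Theta}\left\{\left|\frac{L(\theta)}{R_0(\theta)}-1\right|+\left|\frac{R(\theta)}{R_0(\theta)}-1\right|\right\}\to0\qquad\text{in probability.} \tag{6}$$

When the $Y_t$ are i.i.d. with mean zero, A2) requires only $f\in L_2$ and $EY_0^4<\infty$. Both are necessary for $R(\theta)$ to be finite. So the rule is optimal for every such linear process that has a finite risk and is not white.

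For general nonlinear series we replace A2) by

A2†) $X\in\mathrm{NED}(\rho)$ for some $\rho>q/(2q+1)$.

*Theorem 2:* Under A1), A2†) and A3), the series has a square-integrable spectral density, the rule is asymptotically optimal, and (6) holds.

The next result shows that the exponent in A2†) belongs to the problem and not to the particular rule.

*Theorem 3:* Assume A1), and let $0<\rho<q/(2q+1)$. There is $\tau>0$ with the following property. For every sequence of estimators $\check f_n$ based on $X_1,\dots,X_n$, there is a bounded series in $\mathrm{NED}(\rho)$, with a continuous, positive and nonconstant spectral density $f$, such that

$$\limsup_{n\to\infty}P\Big\{\|\check f_n-f\|^2\ge n^{\tau}\inf_{\theta\in\Theta}L(\theta)\Big\}\ge\frac1{12}.$$

The obstruction is an echo of amplitude $n^{-\rho}$ whose sign changes about once in $n$ steps. In a record of length $n$ it can look exactly like a permanent echo, although the two have different spectra. This ambiguity costs $n^{-2\rho}$, while the best rate available to the family is $n^{-2q/(2q+1)}$. A related competition between dependence and smoothing error occurs in probability density estimation [8].

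Finally, the bias reduction that motivated sharpening survives automatic tuning.

*Corollary 1:* Let $p=1$ and $\Theta_n=\Theta$, and assume the conditions of Theorem 1 or Theorem 2. Let $L^\circ=\inf_hL(h,0)$ be the smallest loss of an unsharpened estimate. Then $L(\hat\theta)\le\{1+o_P(1)\}L^\circ$. If $\sum k^4\gamma_k^2<\infty$, then $L(\hat\theta)/L^\circ\to0$ in probability. If $\sum k^8\gamma_k^2<\infty$, then $L(\hat\theta)=O_P(n^{-8/9})$.

## VI. Examples

In each example we assume A1) and A3).

First, Theorem 1 covers every stationary Gaussian series with $f\in L_2$, by taking $A=\sqrt f$. It also covers fractionally integrated ARMA series with memory parameter $d<1/4$. Their innovations may be i.i.d. or GARCH(1,1), provided that the fourth moment is finite. Spectra with jumps, empty bands or infinitely many poles are all permitted.

Second, let $U_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$, where the innovations are centered with four moments and $a_j=O(j^{d-1})$. If $g$ is Lipschitz, then $g(U_t)-Eg(U_t)$ belongs to $\mathrm{NED}(1/2-d)$. Table I lists the range of $d$ that Theorem 2 covers.

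TABLE I. CRITICAL EXPONENTS

| Sharpening steps $p$ | Order $q$ | Critical $\rho$ | Range covered in the second example |
|---|---|---|---|
| 0 | 2 | 2/5 | $d<1/10$ |
| 1 | 4 | 4/9 | $d<1/18$ |
| 2 | 6 | 6/13 | $d<1/26$ |

For $2/5<\rho<4/9$, the best unsharpened estimate can be matched for every nonwhite series in $\mathrm{NED}(\rho)$. No method can match the best sharpened estimate for all of these series.

## VII. Concluding Remarks

We have shown that a rule derived from independent exponential ordinates is asymptotically optimal well outside that model. It is optimal for all nonwhite linear processes with i.i.d. innovations and finite risk. For near-epoch dependent series it is optimal above a critical exponent, and below that exponent no estimator is optimal for the whole class.

The boundary case $\rho=q/(2q+1)$ is not decided here. The convergence in (4) is in probability for each fixed series. We have not studied its rate or the expectation of $L(\hat\theta)$.

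## Appendix: Proofs

The constants $c$ and $C$ may depend on $K$, $p$ and the law of the series, but not on $n$ or $\theta$.

*Proof of Lemma 1:* Put $s=n/m\ge2$. Then $W_l=K(l/s)/\sum_iK(i/s)$, and the denominator is of exact order $s$. The absolute second differences of $W_l$ sum to at most $C/s^2$. Summing by parts twice gives $|\kappa_k|\le Cm^2/k^2$. The support of $W_l$ gives $|\kappa_{k+1}-\kappa_k|\le2\pi/m$. Part a) follows, since $w_k$ is a polynomial in $\kappa_k\in[-1,1]$ with bounded coefficients and no constant term.

For $|x|\le\pi$ we have $J^{-1}\sum_{l=1}^J(1-\cos lx)\ge c\min(1,J^2x^2)$. This follows from $1-\cos y\ge 2y^2/\pi^2$ when $J|x|\le\pi$, and from $\sum_{l=1}^J\cos lx\le\pi/(2|x|)$ otherwise. Since $W_l\ge c/s$ for $|l|\le s/2$, we obtain

$$c\min(1,k^2/m^2)\le1-\kappa_k\le C\min(1,k^2/m^2).$$

Part b) now follows from $1-\alpha\kappa_k=(1-\alpha)+\alpha(1-\kappa_k)$.

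If $s\le s'\le(1+\delta)s$, then $\sum_l|W_l-W_l'|\le C\delta$. Hence

$$|\kappa_k-\kappa_k'|\le\sum_l|W_l-W_l'|(1-\cos k\omega_l)\le C\delta(1-\kappa_k).$$

Also, $1-\alpha\kappa_k\ge c(1-\alpha+M^{-2})$ when $k\ne0$ and $m\le M$. Cut the ranges of $\log m$ and of each $\log(1-\alpha_i+M^{-2})$ into intervals of length $\delta$. On each resulting cell, every factor of $1-w_k$ varies by a relative amount $O(\delta)$. Rescaling $\delta$ proves c). ∎

### A. Notation

For sequences $x,y$ and $k\in\mathbb Z_n$, put $B_k(x,y)=n^{-1/2}\sum_{t=1}^nx_ty_{t\oplus k}$. For random sequences put

$$\xi(P,Q)=B(P,Q)-EB(P,Q),\qquad \xi(P)=\xi(P,P).$$

For a vector $x$ indexed by $\mathbb Z_n$, let $x^{[j]}$ be its restriction to $|k|\le j$, and let $N_j$ be the number of these lags.

From now on, $M$ denotes a power of two with $1\le M\le n$, and $M_n$ is the largest such power. For a random vector define the seminorm

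$$[x]_\lambda=E\max_{M\ge\lambda}\frac{\|x^{[M]}\|}{\sqrt M}+\max_{M\ge\lambda}\Big(\frac{E\|x^{[M]}\|^2}{M}\Big)^{1/2},$$

where an empty maximum is zero. Bounding a maximum by a sum gives

$$[x]_\lambda\le[x]_{\lambda'}+2\Big(\sum_{\lambda\le M<\lambda'}M^{-1}E\|x^{[M]}\|^2\Big)^{1/2}. \tag{7}$$

Let $\mathcal U_M$ be any deterministic set of at most $\sqrt M$ unit vectors supported on $|k|\le M$. It may depend on $n$. Define

$$\mathcal D_M(x,V)=M^{-1/2}\Big\{\max_{0\le j\le M}\big|\,\|x^{[j]}\|-\sqrt{N_jV}\,\big|+\max_{e\in\mathcal U_M}|\langle e,x\rangle|\Big\}.$$

Then

$$|\mathcal D_M(x,V)-\mathcal D_M(x',V')|\le2M^{-1/2}\|(x-x')^{[M]}\|+2|\sqrt V-\sqrt{V'}|. \tag{8}$$

We identify $\theta$ with its window, and write $r(w)=nR_0(\theta)$ and $r_n=\inf_\Theta r(w)$. Suppose that $V<\infty$ and A3) holds. By Lemma 1, $r(w)\ge c(m+nm^{-2q})$. The choice $m=\sqrt n$ gives $R_0\to0$ by dominated convergence. Therefore

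$$\sum_k|w_k|\le Cm\le C'r(w),\qquad cn^{1/(2q+1)}\le r_n=o(n). \tag{9}$$

A series is *$\ell$-local* if it has mean zero and its value at time $t$ is a fixed function of $\varepsilon_{t-\ell},\dots,\varepsilon_{t+\ell}$. For any series $Z$, let $V(Z)$ be the sum of its squared autocovariances.

### B. Reduction to Bounded Local Series

*Lemma 2:* Let $Z$ be bounded and $\ell$-local, and put $\xi=\xi(Z)$. There is a constant $C$, depending only on $Z$, such that for all $j$ and $M$,

$$\big|E\|\xi^{[j]}\|^2-N_jV(Z)\big|\le C,\qquad E\mathcal D_M(\xi,V(Z))\le CM^{-1/8}.$$

*Proof:* Call two times close if their distance modulo $n$ is at most $2\ell$. A product of values of $Z$ has mean zero if one of its times is close to none of the others. Since $\xi_{-k}=\xi_k$, it suffices to consider lags $0\le k,l\le n/2$.

Each product $Z_tZ_{t\oplus k}$ is independent of all but $O(1)$ of the products $Z_sZ_{s\oplus l}$. Thus $\mathrm{Cov}(\xi_k,\xi_l)=O(1)$. If $l>k+4\ell$, one of $s$ and $s\oplus l$ is close to none of the other three times, so the covariance vanishes. It follows that $E\langle e,\xi\rangle^2\le C$ for every unit vector $e$.

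If $4\ell<k<n/2-2\ell$, only terms with $s$ close to $t$ contribute to $E\xi_k^2$. These terms factor as $E(Z_tZ_s)E(Z_{t\oplus k}Z_{s\oplus k})$, and only $O(1)$ of them are affected by the ends of the record. Hence $E\xi_k^2=V(Z)+O(1/n)$ for all but $O(1)$ lags. This proves the first claim.

A joint cumulant of four products vanishes unless their four pairs of times are connected through closeness. For given lags there are $O(n)$ such configurations. Hence

$$\mathrm{Cov}(\xi_k^2,\xi_l^2)=2\,\mathrm{Cov}(\xi_k,\xi_l)^2+O(1/n).$$

So $F(j)=\|\xi^{[j]}\|^2-N_jV(Z)$ satisfies $EF(j)^2\le CM$ for $j\le M$.

Apply this bound on a grid of spacing about $M^{3/4}$, and use the monotonicity of $\|\xi^{[j]}\|$ between grid points. This gives $E\max_{j\le M}|F(j)|\le CM^{3/4}$. The second claim follows from $|\sqrt x-\sqrt y|\le|x-y|^{1/2}$ and $E\max_{e\in\mathcal U_M}\langle e,\xi\rangle^2\le C\sqrt M$. ∎

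*Lemma 3:* Assume A1), A3), $EX_0^4<\infty$ and $V<\infty$. Suppose that for every $\delta>0$ there is a bounded local series $Z$ with

$$|\sqrt{V(Z)}-\sqrt V|\le\delta,\qquad\limsup_n\,[\xi(X)-\xi(Z)]_{r_n}\le\delta. \tag{10}$$

Then (4) and (6) hold.

*Proof:* All vectors in this proof are indexed by $\mathbb Z_n$.

*Step 1: The autocovariance errors.* Put $\eta=\sqrt n(\hat\gamma-\gamma)=\xi(X)+\beta$, where $\beta_k=|k|n^{-1/2}(\gamma_{n-|k|}-\gamma_k)$. By dominated convergence,

$$\max_MM^{-1}\|\beta^{[M]}\|^2\le C\sum_{k\in\mathbb Z}\min(1,|k|/n)\gamma_k^2\to0. \tag{11}$$

The bound $CM^{-1/8}$ of Lemma 2 is summable over powers of two, and $r_n\to\infty$. So (8), (10) and (11) give, for any choice of the sets $\mathcal U_M$,

$$\max_{M\ge r_n}\mathcal D_M(\eta,V)\to0\qquad\text{in probability.} \tag{12}$$

In particular, with probability tending to one, $\|\eta^{[M]}\|^2\le CM$ for all $M\ge r_n$. We work on this event in Steps 2–4.

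Placing the normalized vector $\gamma$ in $\mathcal U_{M_n}$ shows that $\langle\gamma,\eta\rangle/\sqrt n\to0$. Also $\|\eta\|^2/n\to V$. Hence $\hat V=\|\gamma+\eta/\sqrt n\|^2/2\to V$ in probability.

*Step 2: Two identities.* Put $b_k=\sqrt n(1-w_k)\gamma_k$, so that $\|b\|^2\le r(w)$. Fix a window $w^*$ with $r(w^*)\le2r_n$, and let $b^*$ be its vector. Products of vectors are taken coordinatewise. Expanding (5) gives

$$nL-r(w)=-2\langle wb,\eta\rangle+\sum_kw_k^2(\eta_k^2-V), \tag{13}$$

$$n\hat R-r(w)-\Omega_n=2\langle b-b^*-wb,\eta\rangle+\sum_k(w_k^2-2w_k)(\eta_k^2-V)+2(\hat V-V)\sum_kw_k, \tag{14}$$

where the random variable $\Omega_n$ does not depend on $w$. We show that both right sides are $o_P(r(w))$, uniformly in $w$. For the last term of (14), this follows from (9) and Step 1.

Write $r=r(w)$ and fix a large $T$. Let $M$ be the smaller of $M_n$ and the least power of two that is at least $Tr$. For large $n$ we have $\max(m,r_n)\le M\le2Tr$. Lags beyond $M$ exist only if $M\ge Tr$. Summation over dyadic ranges then gives

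$$\sum_{|k|>M}(r/k)^2(\eta_k^2+V)\le Cr/T. \tag{15}$$

*Step 3: The quadratic terms.* Let $g$ be $w^2$ or $w^2-2w$, and consider $\sum_k g_k(\eta_k^2-V)$. By Lemma 1a) and (15), the lags beyond $M$ contribute at most $Cr/T$. The lags with $Tm<|k|\le M$ contribute at most $CT^{-2}M\le 2Cr/T$.

On the remaining lags, $g$ is bounded and has total variation at most $CT$. Summation by parts bounds their contribution by

$$CT\max_{j\le M}\big|\|\eta^{[j]}\|^2-N_jV\big|,$$

which is $T^2r\,o_P(1)$ by (12).

*Step 4: The linear terms.* Let $u(w)$ be $wb$ or $b-b^*$, so that $\|u(w)\|\le C\sqrt r$. For $|k|>M$ and large $T$,

$$|w_k|+|w_k^*|\le C(r/k)^2\le1/2 .$$

Hence $|u_k(w)|\le C(r/k)^2|b_k|$ at these lags. By the Cauchy–Schwarz inequality and (15), they contribute at most $Cr/\sqrt T$ to $\langle u(w),\eta\rangle$.

For each $M$, choose a window $w'$ from each cell of Lemma 1c). Let $\mathcal U_M$ consist of the nonzero vectors $u(w')^{[M]}$ of both types, normalized. For fixed $\delta$ and large $n$, there are at most $\sqrt M$ of them whenever $M\ge r_n$. If $w$ shares a cell with $w'$, then $|u_k(w)-u_k(w')|\le C\delta|b_k|$. By (12), the lags up to $M$ therefore contribute at most

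$$C\{\delta+o_P(1)\}\sqrt{rM}\le C'\{\delta+o_P(1)\}\sqrt T\,r .$$

Taking $T$ large and then $\delta$ small proves the claim of Step 2.

*Step 5: Conclusion.* The second term of the seminorm in (10), together with Lemma 2 and (11), gives

$$\max_{j\le M}\big|E\|\eta^{[j]}\|^2-N_jV\big|=o(M)$$

uniformly in $M\ge r_n$. So Step 3 applies with $E\eta_k^2$ in place of $\eta_k^2$. Moreover, $|\langle wb,\beta\rangle|\le\sqrt r\,\|w\beta\|=o(r)$ by (11) and Lemma 1a). Taking expectations in (13) completes the proof of (6).

By (14), the inequality $\hat R(\hat\theta)\le\hat R(\theta)$ implies $R_0(\hat\theta)\le\{1+o_P(1)\}R_0(\theta)$, uniformly over $\theta\in\Theta_n$. Together with (6), this gives (4). ∎

### C. A Maximal Inequality Along the Lag Axis

Write $\mathcal Fx=\sum_tx_te^{-it\omega}$. We use two classical results. The first is Rubio de Francia's inequality [15] in its periodic form [2]: for disjoint intervals $J_i$ of integers,

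$$\Big\|\sum_i|\mathcal F(x1_{J_i})|^2\Big\|\le C\|\mathcal Fx\|_4^2. \tag{16}$$

The second is the maximal ergodic inequality [11]: for a stationary sequence $U_i\ge0$ and $y>0$,

$$P\Big\{\sup_{N\ge1}N^{-1}\sum_{i=1}^NU_i>y\Big\}\le EU_1/y. \tag{17}$$

Call $(P,Q)$ a *pair of pulse trains with period $\lambda$* if

$$P_t=\sum_{i\in\mathbb Z}\phi^{(i)}_{t-i\lambda},\qquad Q_t=\sum_{i\in\mathbb Z}\psi^{(i)}_{t-i\lambda},$$

where $(\phi^{(i)},\psi^{(i)})$ are independent copies of a pair $(\phi,\psi)$ of zero-mean random sequences in $\ell_2$. The two members of a pair may be dependent. The *size* of $P$ is

$$S(P)=\lambda^{-1/2}\big(E\|\mathcal F\phi\|_4^4\big)^{1/4},$$

and $S(Q)$ is defined in the same way. When the sizes are finite, the series defining $P_t$ and $Q_t$ converge in mean square.

*Lemma 4:* There is an absolute constant $C$ such that $[\xi(P,Q)]_\lambda\le C\,S(P)S(Q)$.

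*Proof:* We may assume that $\lambda\le n$ and $S(P)=S(Q)=1$. Let $P^i$ and $Q^i$ be the $i$th shifted pulses. For an interval $J$, the translates $J-i\lambda$ split into $\lceil|J|/\lambda\rceil$ families of disjoint intervals. Applying (16) to each family gives, for $|J|\ge\lambda$,

$$\big\|E|\mathcal F(P1_J)|^2\big\|\le C|J|,\qquad\sum_iE\|\mathcal F(P^i1_J)\|_4^4\le C\lambda|J|. \tag{18}$$

The first bound uses the orthogonality of the pulses. The second uses $\sum|z_i|^4\le(\sum|z_i|^2)^2$. The same bounds hold for $Q$. Now decompose

$$\xi(P,Q)=\sum_i\xi(P^i,Q^i)+\sum_{i\ne j}B(P^i,Q^j).$$

*The diagonal sum.* Let $J_0=\{1,\dots,n\}$. A circular correlation is a sum of two ordinary ones, so Parseval's identity gives

$$\|B(x,y)\|^2\le\frac2n\|\mathcal F(x1_{J_0})\|_4^2\,\|\mathcal F(y1_{J_0})\|_4^2 .$$

By independence, the Cauchy–Schwarz inequality and (18), the diagonal sum has expected squared norm at most $C\lambda$. Its seminorm is therefore at most $C$.

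*Decoupling.* We use the standard random partition argument [6]. Let $Q^*$ be an independent copy of $Q$. Let $\mathcal I$ contain each integer independently with probability $1/2$. The off-diagonal sum equals

$$4E_{\mathcal I}B\Big(\sum_{i\in\mathcal I}P^i,\sum_{j\notin\mathcal I}Q^j\Big).$$

For fixed $\mathcal I$, the two arguments are independent, so we may replace $Q$ by $Q^*$ without changing the law of $B$. The resulting vector is a conditional expectation of $B(P,Q^*)$. By Jensen's inequality, the seminorm of the off-diagonal sum is at most $4[B(P,Q^*)]_\lambda$.

*The ergodic step.* For $k\in\mathbb Z$ put $\zeta_k=n^{-1/2}\sum_{t=1}^nP_tQ^*_{t+k}$. The law of this sequence is invariant under $k\mapsto k+\lambda$. Conditioning on $P$, and using Parseval's identity and (18), we find

$$\sum_{k=0}^{\lambda-1}E\zeta_k^2=\frac1n\int E|\mathcal F(P1_{J_0})|^2\,E|\mathcal F\psi|^2\,\frac{d\omega}{2\pi}\le C\lambda .$$

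Apply (17), in both directions, to the sums of $\zeta_k^2$ over successive periods. This gives

$$P\Big\{\max_{M\ge\lambda}M^{-1/2}\|\zeta^{[M]}\|>y\Big\}\le C/y^2 .$$

The last two displays imply $[\zeta]_\lambda\le C$.

*The ends of the record.* For $0<k\le \min(M,n/2)$,

$$\sqrt n\{B_k(P,Q^*)-\zeta_k\}=\sum_{t=n-k+1}^nP_tQ^*_{t+k-n}-\sum_{t=n-k+1}^nP_tQ^*_{t+k}.$$

The two sums are ordinary cross-correlations of $P1_{(n-M,n]}$ with $Q^*1_{[1,M]}$ and with $Q^*1_{(n,n+M]}$. By Parseval's identity, independence and (18), their expected squares sum over $k$ to at most $CM^2$. Negative lags are treated in the same way. Hence

$$M^{-1}E\|(B(P,Q^*)-\zeta)^{[M]}\|^2\le CM/n.$$

These bounds have a bounded sum over powers of two $M\le n$, so (7) completes the proof. ∎

We apply Lemma 4 through the following *blocking*. Let $Y$ and $Y'$ be $\ell$-local. Cut the time axis into blocks of length $2\ell$, and split each series into five according to the block index modulo 5. For two given residue classes, pair block $5i+j$ of $Y$ with block $5i+j+j'$ of $Y'$, where $|j'|\le2$. Different pairs depend on disjoint sets of innovations.

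Thus, for any filters $a$ and $a'$, the vector $\xi(a*Y,a'*Y')$ is a sum of 25 terms $\xi(P,Q)$ with period $10\ell$. The pulses are the filtered blocks. The trains arising from $a*Y$ satisfy

$$S(P)\le C\sqrt\ell\,|Y_0|_4\,\|A\|_4. \tag{19}$$

*Lemma 5:* Let $Y$ be $\ell$-local with $EY_0^4<\infty$, and let $\|A\|_4<\infty$. Then $a*Y$ satisfies (10) for any sequence $r_n\to\infty$.

*Proof:* Take a finite filter $a'$ whose transfer function is close to $A$ in $L_4$. Take a centered truncation $Y'$ of $Y$ with $|Y_0-Y_0'|_4$ small. Then $Z=a'*Y'$ is bounded and local, and its spectrum is close in $L_2$ to that of $X=a*Y$. Write

$$\xi(X)-\xi(Z)=\xi(X-Z,X)+\xi(Z,X-Z),\qquad X-Z=(a-a')*Y+a'*(Y-Y').$$

Lemma 4 and (19) make the seminorm as small as desired once $r_n\ge10\ell$. ∎

### D. Proofs of the Main Results

Below, $\ell$ and $\ell'$ range over powers of two.

*Proof of Theorem 1:* Put $Y^\ell_t=E(Y_t\mid\varepsilon_{t-\ell},\dots,\varepsilon_{t+\ell})$, $D^1=Y^1$ and $D^\ell=Y^\ell-Y^{\ell/2}$. Then $D^\ell$ is $\ell$-local and $|D^\ell_0|_4\le C\ell^{-\rho}$. Split the times into $2\ell+1$ classes of independent terms. For deterministic $x$, this gives

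$$\Big|\sum_tx_tD^\ell_t\Big|_4\le C\ell^{1/2-\rho}\|x\|,\qquad\text{and hence}\qquad\Big|\sum_tx_tY_t^\ell\Big|_4\le C\|x\|, \tag{20}$$

because $\rho>1/2$. It follows that $(a*Y^\ell)_t\to X_t$ in fourth mean. It also follows that $Y$ has a bounded spectral density, which is the $L_\infty$ limit of those of the $Y^\ell$. Thus $f\in L_2$ and $V(a*Y^\ell)\to V$.

Consider

$$\Delta_\ell=\xi(a*Y^\ell)-\xi(a*Y^{\ell/2})=\xi(a*D^\ell,a*Y^\ell)+\xi(a*Y^{\ell/2},a*D^\ell).$$

Apply (20) to the Fourier transform of a block at each frequency. The trains from $a*D^\ell$ then have size at most $C\ell^{1/2-\rho}$, and the others have size at most $C$. Lemma 4 gives $[\Delta_\ell]_{10\ell}\le C\ell^{1/2-\rho}$.

For $M<10\ell$ we bound one lag at a time. Write $B_k(a*y,a*y')=\sum_{s,s'}\Lambda_{ss'}y_sy'_{s'}$. Let $\Gamma$ be the $n\times n$ Toeplitz matrix of $|A|^2$, and let $\Pi$ be the cyclic shift by $k$. Then

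$$\sum_{s,s'}\Lambda_{ss'}^2=n^{-1}\mathrm{tr}(\Pi^T\Gamma\Pi\Gamma)\le n^{-1}\mathrm{tr}(\Gamma^2)\le\|A\|_4^4 .$$

For two blocks $J$ and $J'$, Hölder's inequality and (20) give

$$\Big|\sum_{s\in J}D^\ell_s\sum_{s'\in J'}\Lambda_{ss'}Y^\ell_{s'}\Big|_2^2\le C\ell^{1-2\rho}\sum_{s\in J,\,s'\in J'}\Lambda_{ss'}^2 .$$

Within a pair of trains, the variables $\xi_k(P^i,Q^i)$ and $B_k(P^i,Q^j)+B_k(P^j,Q^i)$, $i<j$, are mutually orthogonal. Summing over blocks, and treating the second term of $\Delta_\ell$ in the same way, gives $E\Delta_{\ell,k}^2\le C\ell^{1-2\rho}$. By (7),

$$[\Delta_\ell]_1\le C\ell^{1/2-\rho}\sqrt{\log2\ell}$$

for all $n$. These bounds are summable over $\ell$. Hence $[\xi(X)-\xi(a*Y^{\ell_0})]_1\to0$ as $\ell_0\to\infty$, uniformly in $n$. Lemma 5 now gives (10), and Lemma 3 applies. ∎

*Proof of Theorem 2:* By decreasing $\rho$ we may assume $\rho<1/2$. Note that $\rho>2/5$. Define $X^\ell$ and $D^\ell$ as above, with $X$ in place of $Y$.

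*Step 1: Fourth moments of Fourier transforms.* For an interval $J$ of length at most $2\ell$, the Hausdorff–Young and Hölder inequalities give $E\|\mathcal F(D^\ell1_J)\|_4^4\le C\ell^{3-4\rho}$. For $N$ independent centered variables, $E|\sum z_i|^4\le CN\sum E|z_i|^4$. Apply this separately to the odd and the even blocks. For every interval with $|J|\ge\ell$, we obtain

$$\big(E\|\mathcal F(D^\ell1_J)\|_4^4\big)^{1/4}\le C|J|^{1/2}\ell^{1/4-\rho},\qquad\big(E\|\mathcal F(X^\ell1_J)\|_4^4\big)^{1/4}\le C|J|^{1/2}. \tag{21}$$

The second bound follows by summing the first over $\ell'\le\ell$.

By Hölder's inequality and (21), the expected periodograms of $X^\ell$ and $X^{\ell/2}$ on $J$ differ in $L_2$ by at most $C\ell^{1/4-\rho}$. Letting $|J|\to\infty$ gives the same bound for their autocovariances in $\ell_2$. Hence $V<\infty$ and $V(X^\ell)\to V$.

Let $\ell_n$ be the largest power of two with $10\ell_n\le n$. Put $\Delta_\ell=\xi(X^\ell)-\xi(X^{\ell/2})$ and $\Delta_\infty=\xi(X)-\xi(X^{\ell_n})$. Blocking, Lemma 4 and (21) give

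$$[\Delta_\ell]_{10\ell}\le C\ell^{1/4-\rho}. \tag{22}$$

*Step 2: Lags within the range of dependence.* Put $G_M=\sum_{|k|\le2M}|\gamma_k|$. We claim that, for $\ell\le\ell_n$ and $M\le20\ell$,

$$E\|\Delta_\ell^{[M]}\|^2\le C\big(\ell^{1-2\rho}G_M+M\ell^{1-3\rho}\big). \tag{23}$$

We also claim this bound for $\Delta_\infty$, with $\ell=\ell_n$ and every $M\le n$.

Each of these vectors is a sum of two terms which, up to the reflection $k\mapsto-k$, have the form $\xi(D,Y)$. Here $|D_0|_4\le C\ell^{-\rho}$, and $Y$ is $X^\ell$, $X^{\ell/2}$ or $X$.

For a finitely supported sequence $y$, let $s_k(y)=\sum_ty_ty_{t+k}$. We first show that, for every interval $J'$ of length at most $41\ell$,

$$|s_k(Y1_{J'})|_2\le C\ell|\gamma_k|+C\ell^{1-\rho}. \tag{24}$$

Replacing $Y$ by $X^\ell$ changes the left side by $O(\ell^{1-\rho})$, and $EX^\ell_tX^\ell_{t+k}=\gamma_k+O(\ell^{-\rho})$. Now telescope the centered products over $\ell'\le\ell$. At level $\ell'$, each summand has standard deviation $O(\ell'^{-\rho})$ and is independent of all but $O(\ell')$ others. The centered sum therefore has standard deviation at most $C\sum_{\ell'\le\ell}(\ell\ell')^{1/2}\ell'^{-\rho}\le C\ell^{1-\rho}$. This proves (24).

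Cut $\{1,\dots,n\}$ into at most $2n/\ell$ intervals $J$ of length $\ell$, the last possibly shorter. Put $T_J=(\sum_{t\in J}D_tY_{t\oplus k})_{|k|\le M}$. Each $T_J$ is independent of all but a bounded number of the others. In the case of $\Delta_\infty$ this is trivial, as there are at most 40 intervals. Thus

$$E\|\xi(D,Y)^{[M]}\|^2\le\frac Cn\sum_JE\|T_J\|^2 .$$

After the circle is unwrapped, $T_J$ is a sum of at most three ordinary cross-correlations of $x=D1_J$ with sequences $y=Y1_{J'}$, where $|J'|\le41\ell$. Each is taken over at most $2M+1$ consecutive lags. The Gram matrix of the corresponding shifts of $y$ is Toeplitz with entries $s_k(y)$. So each cross-correlation has squared norm at most $\|x\|^2\sum_{|k|\le2M}|s_k(y)|$. The Cauchy–Schwarz inequality and (24) now give

$$E\|T_J\|^2\le C\ell^{1-2\rho}\big(\ell G_M+M\ell^{1-\rho}\big),$$

and both claims follow.

*Step 3: The optimal risk limits the size of $G_M$.* Let $M\ge r_n$, and put $z=Mn^{-1/(2q+1)}$. By (9), $z\ge c$. We show that

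$$G_M\le Cz. \tag{25}$$

If $M\ge n/4$, then $G_M\le C\sqrt{MV}\le Cz$. Otherwise, take a window with $r(w)\le2r_n$. By (9) its scale is at most $CM$, so Lemma 1b) gives

$$\sum_{|k|\le2M}k^{2q}\gamma_k^2\le CM^{2q}r_n/n\le Cz^{2q+1}.$$

The lags $|k|\le z$ contribute at most $Cz$ to $G_M$. By the Cauchy–Schwarz inequality, the other lags contribute at most $Cz^{1/2-q}z^{q+1/2}=Cz$. This proves (25).

*Step 4: Summation.* Put $\epsilon=\rho-q/(2q+1)>0$. By (23) and (25), for $r_n\le M\le20\ell$,

$$M^{-1}E\|\Delta_\ell^{[M]}\|^2\le C\big(n^{-2\epsilon}+\ell^{1-3\rho}\big),$$

and likewise for $\Delta_\infty$. Combining this with (7) and (22), we obtain, for fixed $\ell_0$ and large $n$,

$$[\xi(X)-\xi(X^{\ell_0})]_{r_n}\le C\sum_{\ell>\ell_0}\big\{\ell^{1/4-\rho}+\ell^{(1-3\rho)/2}\sqrt{\log\ell}\big\}+Cn^{-\epsilon}(\log n)^{3/2}.$$

The series converges because $\rho>1/3$. Lemma 5, applied to $X^{\ell_0}$ with $\ell_0$ large, gives (10). Lemma 3 completes the proof. ∎

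*Proof of Theorem 3:* Put $\mu=1/(2q+1)$. Since $\mu<1-2\rho$, we can choose $\mu<\mu_1<\mu_2<1-2\rho$. For integers $n_1<n_2<\cdots$, put $a_i=n_i^{-\rho}$ and $k_i=\lceil n_i^{\mu_1}\rceil$. We take $n_i$ to grow so quickly that

$$a_1\le\tfrac14,\qquad n_{i+1}\ge2n_i,\qquad a_{i+1}\le\min(a_i/2,\,1/n_i),\qquad k_{i+1}>2k_i,\qquad k_i<n_i/4 .$$

One further growth requirement is imposed below.

*Step 1: Construction.* Let $Z_t$ be independent fair signs. Let $T_{i,t}$ be stationary sign processes, independent of each other and of $Z$. At each time, $T_i$ is redrawn as a fair sign with probability $1/n_i$, and otherwise keeps its value. For $\sigma\in\{0,1\}^{\mathbb N}$, put $S_{i,t}=1$ if $\sigma_i=1$ and $S_{i,t}=T_{i,t}$ if $\sigma_i=0$. Define

$$X_t^\sigma=Z_t+\sum_{i\ge1}a_iS_{i,t}Z_{t-k_i}.$$

This series is bounded by $3/2$. It is a function of i.i.d. elements $\varepsilon_t$, which record $Z_t$ and the redrawings at time $t$. Its near-epoch approximation error at distance $\ell$ is at most $C\sum_in_i^{-\rho}e^{-\ell/(4n_i)}\le C\ell^{-\rho}$. So $X^\sigma\in\mathrm{NED}(\rho)$. Its spectral density is

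$$f^\sigma(\omega)=\Big|1+\sum_{j:\,\sigma_j=1}a_je^{-ik_j\omega}\Big|^2+\sum_{j:\,\sigma_j=0}a_j^2 .$$

This is continuous, at least $1/4$, and nonconstant unless $\sigma=0$. Changing $\sigma_i$ from 0 to 1 increases $\gamma_{k_i}$ by at least $a_i$.

*Step 2: The best tuning has a small loss.* Let $n=n_i$. We write $C_i$ for constants that may depend on $n_1,\dots,n_{i-1}$, but not on $n_i$ or $\sigma$.

Deleting the echoes of index greater than $i$ changes $f^\sigma$ and every $\hat\gamma_k$ by $O(1/n)$. It therefore changes $\sqrt L$ by $O(n^{-1/2})$, so we may delete them. Changing one $Z_s$ then alters $\hat\gamma_k$ by $O(1/n)$, and at most $2n$ of these signs are involved. Hence $\mathrm{Var}(\hat\gamma_k\mid S)\le C/n$.

Put $k_0=0$, $a_0=1$ and $S_{0,t}=1$. Then $E(\hat\gamma_0\mid S)=\gamma_0$. For $k\ne0$,

$$E(\hat\gamma_k\mid S)=\sum_{j,j':\,k_{j'}-k_j=k}a_ja_{j'}\,\frac1n\sum_{t:\,1\le t,\,t+k\le n}S_{j,t}S_{j',t+k}.$$

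There are at most $(i+1)^2$ pairs $(j,j')$ in all, and they are of three kinds.

1) Both signs are constant. These pairs sum to $(1-|k|/n)\gamma_k$.
2) One sign is a switching process of index less than $i$. The time average then has mean square at most $C_i/n$.
3) One sign is $T_i$ and the other is constant. This requires $\sigma_i=0$. The term is at most $a_i$ in absolute value, and it occurs at a lag $|k|\ge k_i/2$.

Moreover, $\gamma_k$ vanishes for $|k|>k_{i-1}$, except when $\sigma_i=1$. In that case there are at most $2i$ further nonzero values, each $O(a_i)$, at lags $|k|\le k_i$.

Take every $\alpha_j=1$. Lemma 1 gives

$$EL\le C_i\Big[m^{-2q}+\frac mn+a_i^2\Big\{\Big(\frac{k_i}n\Big)^2+\sigma_i\Big(\frac{k_i}m\Big)^{2q}+(1-\sigma_i)\Big(\frac m{k_i}\Big)^4\Big\}\Big].$$

Choose $m=n^{\mu_2}$ if $\sigma_i=1$, and $m=n^\mu$ if $\sigma_i=0$. In both cases $EL\le C_in^{-2\tau}a_i^2$, where $\tau>0$ depends only on the exponents. Our last requirement is that $n_i$ be so large that these scales lie in $[2,n_i/2]$ and $C_in_i^{-\tau}\le1/i$. Markov's inequality then gives, for every $\sigma$,

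$$P\Big\{n_i^\tau\inf_\Theta L>a_i^2/4\Big\}\le4/i. \tag{26}$$

*Step 3: No estimator has a comparable loss.* Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. With probability at least $\frac12(1-1/n_i)^{n_i-1}\ge1/(2e)$, we have $T_{i,t}=1$ for all $1\le t\le n_i$. On this event the two samples coincide. Since $\|f^\sigma-f^{\sigma'}\|\ge a_i$, any estimator then has squared error at least $a_i^2/4$ for one of the two series.

Let $\pi_i(\sigma)$ be the probability in the statement of the theorem, for the series $X^\sigma$ and $n=n_i$. Give the coordinates of $\sigma$ independent fair distributions. The preceding paragraph and (26) show that $E_\sigma\pi_i(\sigma)\ge1/(4e)-4/i$. By the reverse Fatou lemma,

$$E_\sigma\limsup_i\pi_i(\sigma)\ge\frac1{4e}>\frac1{12}.$$

So $\limsup_i\pi_i(\sigma)>1/12$ on a set of positive measure. This set contains some $\sigma\neq0$, and $X^\sigma$ is the required series. ∎

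*Proof of Corollary 1:* The first claim follows from (4), because $\Theta$ contains the points with $\alpha=0$. By (9) with $q=2$, those points have $R_0\ge cn^{-4/5}$.

For $\alpha=1$, Lemma 1 gives

$$R_0\le C\sum_k\min(1,|k|/m)^8\gamma_k^2+Cm/n.$$

If $\sum k^4\gamma_k^2<\infty$, the first term is $o(m^{-4})$ by dominated convergence. Taking $m=\delta n^{1/5}$ with $\delta$ small shows that $\inf_\Theta R_0=o(n^{-4/5})$. If $\sum k^8\gamma_k^2<\infty$, taking $m=n^{1/9}$ gives $\inf_\Theta R_0=O(n^{-8/9})$. The remaining claims follow from (4) and (6). ∎
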